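# Optimism survives sampling: A Dirichlet law and fast rates for optimistic exponential weights in generic zero-sum games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how optimistic exponential weights behaves when each player observes only her payoff vector against the actions that were actually drawn. The setting is that of two-player zero-sum games, or networks of such games, with uniform initialization and a common learning rate applied to cumulative payoffs. In almost every such game, for learning rates proportional to $n^{-p}$ with $1/3\le p<1/2$, the players' mixed strategies converge in distribution to *independent Dirichlet vectors whose parameters are the equilibrium probabilities*. Hence the law of the action profile played at stage $n$ converges to the Nash equilibrium, although the mixed strategies almost surely fail to converge unless that equilibrium is pure. The acceleration due to optimism also survives. With a constant learning rate tuned to the horizon $T$, the empirical frequencies of play have, with high probability, an equilibrium gap of $\tilde O(T^{-2/3})$ in every such game and $\tilde O(1/T)$ in almost every one. These bounds depend on the size of the game and on the game itself, respectively.

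## 1 Introduction

A player who randomizes reveals an action, and keeps to herself the distribution from which it was drawn. Her opponents must therefore learn from samples. Near a strict equilibrium, this costs little: Giannou, Vlatakis-Gkaragkounis and Mertikopoulos [9] proved that regularized learning converges locally to such points at a rate that does not depend on the feedback model.

Mixed equilibria are harder, because sampling noise does not vanish near them. With exact expected payoffs, optimistic methods have two well-known advantages in zero-sum games: their iterates converge, and their averages approach equilibrium at rate $1/T$. With sampled actions, mixed equilibria become unstable for regularized learning [10], and the standard bounds for the averages fall back to $1/\sqrt T$. For such reasons, [9, footnote 2] sets aside the convergence of optimistic methods to mixed equilibria as fragile. This leaves a basic question open: *when an optimistic learner sees only realized actions, what does play converge to, and is anything left of the acceleration?*

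**Our contributions.** We answer this question for optimistic exponential weights under the oracle-based feedback of [9, Model 3]. We consider pairwise zero-sum games in which the players start uniformly and share a learning rate. A game is called *regular* if its replicator dynamics have finitely many rest points, which holds for almost every game.

1. *An exact limit law.* In a regular game with equilibrium $x^*$, and with a learning rate $\gamma_n\propto n^{-p}$, $1/3\le p<1/2$, the mixed strategies converge in law to $\bigotimes_i\mathrm{Dirichlet}(x_i^*)$. The law of the action profile therefore converges to $x^*$, without time averaging.
2. *Acceleration in every zero-sum game.* With a tuned constant learning rate, the empirical frequencies have gap $\tilde O(T^{-2/3})$ with high probability, for any fixed number of actions.
3. *A nearly $1/T$ rate in regular games.* With learning rate $(\log T)^{-4}$, the gap is at most $(\log T)^6/T$ with high probability, once $T$ exceeds a game-dependent threshold.

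All three results rest on one identity. Up to an error of third order in the learning rate, the algorithm is in detailed balance with its own time reversal.

**Related work.** Fast rates under exact feedback are due to Daskalakis, Deckelbaum and Kim [6] and, through optimism, to Rakhlin and Sridharan [21] and Syrgkanis et al. [22]. For convergence of the iterates in that setting, see [7, 23, 26].

Exponential weights with sampled actions attains the rate $T^{-1/2}$, as shown by Grigoriadis and Khachiyan [12], whose proof also combines skew-symmetry with an exponential potential. The bounds for stochastic mirror-prox retain a noise term of the same order [19]. Foster et al. [8] obtain fast rates from realized actions for a different objective, namely approximate welfare in smooth games. We know of no earlier $o(T^{-1/2})$ bound on the equilibrium gap of sampled optimistic exponential weights in general zero-sum games.

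The failure of extra-gradient methods under noise is documented in [4, 18, 24]. Last-iterate convergence under limited feedback has been recovered by changing the algorithm [14, 18, 25], whereas we leave it unchanged. Without optimism, noise drives exponential weights toward the boundary in zero-sum games [1, 3]; see also [5].

The closest precedent for our limit law is due to Hofbauer and Imhof [16]. They found Dirichlet invariant measures for a replicator diffusion with exogenous Gaussian shocks, under an algebraic relation between payoffs and noise intensities. Here the noise is the players' own randomization, and no such relation is assumed. Our proofs also draw on the Hamiltonian view of zero-sum learning [15], on comparisons with reversed paths [20], and on the entropy method for particle systems [13, 17].

## 2 Preliminaries

**Zero-sum games.** Players $i=1,\dots,N$ have disjoint finite action sets $\mathcal A_i$, with $m$ actions in total. Write $\mathcal A=\prod_i\mathcal A_i$ and $\mathcal X=\prod_i\Delta(\mathcal A_i)\subset\mathbb R^m$. A pure profile $a\in\mathcal A$ is identified with the corresponding vertex of $\mathcal X$, and $x[a]=\prod_i x_{a_i}$ is its probability under $x$. Single actions are denoted by $r,s$.

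Each pair of players plays a zero-sum game with matrices $A^{ij}=-(A^{ji})^\top$, and each player receives the sum of her bilateral payoffs [2]. Two-player zero-sum games are the case $N=2$. Let $J=(A^{ij})$, with $A^{ii}=0$. The payoff vectors are then
$$v(x)=Jx,\qquad J^\top=-J.$$
We call these games *zero-sum*, and normalize them so that $\|Ja\|_\infty\le1$ for all $a\in\mathcal A$.

**Nash equilibrium.** For $x\in\mathbb R^m$, put
$$\operatorname{Gap}(x)=\sum_i\max_{r\in\mathcal A_i}(Jx)_r .$$
Since $\langle x,Jx\rangle=0$, for $x\in\mathcal X$ this is the sum of the players' best gains from deviating. It is nonnegative on $\mathcal X$ and vanishes there exactly at the Nash equilibria.

**Regular games.** A mixed profile is *equalizing* if every player is indifferent among the actions in her support. These profiles are the rest points of the replicator dynamics. A game is *regular* if it has finitely many of them. Lebesgue-almost every zero-sum game is regular, and a regular game has a unique equilibrium (Lemma B.1).

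**Dirichlet laws.** For $\beta>0$ and $\bar x\in\mathcal X$, let $\operatorname{Dir}(\beta\bar x)$ be the probability measure on the face spanned by $\operatorname{supp}\bar x$ with density proportional to $\prod_{r\in\operatorname{supp}\bar x}x_r^{\beta\bar x_r-1}$. Under this law, the players' strategies are independent and have means $\bar x_i$.

## 3 Optimistic learning

**3.1. The choice map.** Players use the logit map, $\Lambda(y)_r=e^{y_r}/\sum_{s\in\mathcal A_i}e^{y_s}$ for $r\in\mathcal A_i$. Its Jacobian, at a point with image $x$, is the block-diagonal matrix $\Sigma(x)$ with blocks $\operatorname{diag}(x_i)-x_ix_i^\top$. This matrix is also the covariance of a pure profile drawn from $x$.

**3.2. The feedback model.** At stage $n$, the players independently draw their actions, giving a profile $\alpha_n\sim X_n$. Player $i$ then observes $v_i(\alpha_n)$. With $S_0=\alpha_0=0$, the update is
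$$S_n=\sum_{k=1}^n\alpha_k,\qquad X_{n+1}=\Lambda\big(\gamma_nJ(S_n+\omega\alpha_n)\big).\tag{OEW}$$
Each player can compute her own block of $J(S_n+\omega\alpha_n)$ from her observations. The learning rates $\gamma_n\in(0,1]$ are deterministic and nonincreasing. Throughout, the optimism weight satisfies $\omega>1/2$, and
$$\beta=2\omega-1 .$$
The standard algorithm has $\omega=\beta=1$. We write $\bar\alpha_n=S_n/n$ for the empirical frequencies.

*Remark 3.1.* For constant $\gamma_n$ and $\omega=1$, (OEW) is exactly Model 3 of [9] with the entropic regularizer. For decreasing $\gamma_n$, the current rate multiplies the whole cumulative payoff. We do not treat the variant in which each payoff keeps its own decreasing weight.

## 4 Analysis & Results

**4.1. Statement and discussion of the results.** We begin with the long-run behavior of play.

**Theorem 1.** *Consider a regular zero-sum game with equilibrium $x^*$. Run (OEW) with $\gamma_n=\gamma_0/(n+1)^p$, where $1/3\le p<1/2$. Then:*

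1. *$X_n$ converges in distribution to $\operatorname{Dir}(\beta x^*)$.*
2. *$\mathbb P(\alpha_n=a)\to x^*[a]$ for every pure profile $a$.*
3. *Almost surely, the accumulation points of $(X_n)$ form the entire face $\{x\in\mathcal X:\operatorname{supp}x\subseteq\operatorname{supp}x^*\}$.*

The limit law does not depend on $\gamma_0$ or $p$, and it depends on the payoffs only through $x^*$. Part 3 confirms that pathwise convergence fails when $x^*$ is not pure. Part 2 shows that the fluctuations leave neither bias nor correlation in the limiting distribution of play.

The next result requires no regularity.

**Theorem 2.** *Consider any zero-sum game.*

1. *Run (OEW) with a constant rate $\gamma$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\bar\alpha_T)\le C_\omega\left(\frac{m\log(T+1)+\log(1/\delta)}{\gamma T}+N\gamma^2\right),$$
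*where $C_\omega$ depends only on $\omega$. For fixed $m$ and $\delta$, the choice $\gamma=T^{-1/3}$ gives a gap of $O(T^{-2/3}\log T)$.*
2. *If $\gamma_n=\gamma_0/(n+1)^p$ with $1/3\le p<1$, then $\operatorname{Gap}(\bar\alpha_n)=O(n^{p-1}\log n)$ almost surely.*

In regular games, much larger learning rates can be used.

**Theorem 3.** *Consider a regular zero-sum game, and run (OEW) with the constant rate $\gamma=(\log T)^{-4}$. There is a threshold $T_0$, depending on the game and on $\omega$, such that for $T\ge T_0$, with probability at least $1-1/T$,*
$$\operatorname{Gap}(\bar\alpha_n)\le\frac{(\log T)^6}{n}\qquad\text{for all }1\le n\le T.$$
*Moreover, $X_T$ converges in distribution to $\operatorname{Dir}(\beta x^*)$ as $T\to\infty$.*

*Remark 4.1.* Suppose that the game is regular and $x^*$ is not pure. Players who knew $x^*$ and sampled from it independently would have a gap of order $T^{-1/2}$, by the central limit theorem and Lemma B.1. The learners do better because each one's sampling errors are corrected through the others' reactions.

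*Remark 4.2.* The quantity $n\operatorname{Gap}(\bar\alpha_n)$ equals the sum of the players' realized regrets. Theorem 3 makes this sum polylogarithmic. We make no such claim for individual regrets.

**4.2. Sketch of proof and main techniques.** Sampling injects noise with covariance $\Sigma(x)$, while optimism creates friction through the Jacobian of the choice map. For the logit map these two matrices coincide, so noise and friction balance at a Gibbs measure. The appendices make this precise in four steps.

**Step 1.** Let $\varphi$ be the log-sum-exp smoothing of $\operatorname{Gap}$. Comparing the algorithm with its time reversal shows that the weight $e^{-\beta\varphi(\gamma S)}$ on action counts is invariant up to a factor $e^{O(\gamma^3)}$ per step. There are only polynomially many count vectors, and Theorem 2 follows.

**Step 2.** The same comparison bounds the total production of entropy. At most times, the law of play therefore satisfies an approximate integration-by-parts identity.

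**Step 3.** Exact solutions of this identity are mixtures of laws $\operatorname{Dir}(\beta\bar x)$, with $\bar x$ equalizing. A suitable test function has drift $\|\bar x-x^*\|^2$ under each of them. Its average drift must vanish, which leaves only $\bar x=x^*$.

**Step 4.** We strengthen convergence at one such time to convergence in total variation, and carry it forward using Step 1. This yields Theorem 1. Repeating the argument over consecutive windows yields Theorem 3.

## 5 Examples

*Matching Pennies* is regular. For $\omega=1$, Theorem 1 says that each player's probability of Heads converges to the arcsine law, with density $1/(\pi\sqrt{t(1-t)})$. The equilibrium value $1/2$ is the mean of this law, and also the point where its density is lowest. The limiting probability that a given player puts more than $0.9$ on one of her actions is about $0.41$. Nevertheless, each action profile has limiting probability $1/4$.

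*Rock–Paper–Scissors* is also regular. The two limiting strategies are independent, each with law $\mathrm{Dirichlet}(\beta/3,\beta/3,\beta/3)$. In any regular game, the limiting variance of the weight on action $r$ is $x_r^*(1-x_r^*)/(2\omega)$. Greater optimism thus reduces the fluctuations, while a smaller $\gamma_0$ does not.

## 6 Concluding remarks

In regular zero-sum games, both advantages of optimistic exponential weights persist under sampling once they are measured on the actions actually played. Several questions remain. Our proof does not give an explicit $T_0$, and we do not know whether a nearly $1/T$ rate holds uniformly over games of a given size. We also do not know whether a fixed learning rate keeps the process stable forever. Bandit feedback and other regularizers break the match between covariance and Jacobian, and are not covered here.

## A Time reversal

Constants $c,C>0$ and the notation $O(\cdot)$ may depend on the game and on $\omega$, and in statements about polynomial rates also on $\gamma_0$ and $p$. Constants $C_\omega$ depend only on $\omega$. All of them may change from line to line.

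For $z,u\in\mathbb R^m$ and $x\in\mathcal X$, define
$$\chi(z)=\Lambda(Jz),\qquad\varphi(z)=\sum_i\log\sum_{r\in\mathcal A_i}e^{(Jz)_r},\qquad\kappa(u,x)=\sum_i\log\sum_{r\in\mathcal A_i}x_re^{(Ju)_r}.$$
Let $\Theta_ux$ be the profile with coordinates proportional to $x_re^{(Ju)_r}$ in each block. Then $\varphi\ge\operatorname{Gap}$, and
$$\chi(z)[a]=e^{\langle a,Jz\rangle-\varphi(z)},\qquad\chi(z+u)=\Theta_u\chi(z),\qquad\varphi(z+u)-\varphi(z)=\kappa(u,\chi(z)).\tag{A.1}$$

The first three derivatives of $\varphi$ along a pure profile are sums of $N$ cumulants of variables bounded by $1$. They are thus at most $2N$ in absolute value. We also have, uniformly in $z$,
$$\Big\|\frac{d}{dt}\chi(e^tz)\Big\|\le C.\tag{A.2}$$
Indeed, with $x=\chi(e^tz)$, coordinate $r\in\mathcal A_i$ of this derivative is $x_r(\log x_r-\sum_{s\in\mathcal A_i}x_s\log x_s)$.

The pair $\xi_n=(S_n,\alpha_n)$ is a Markov chain. For $\xi=(S,a)$ and $\xi'=(S+b,b)$, with $S\in\mathbb R^m$ and $a,b\in\mathcal A$, set
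$$P_\gamma(\xi,\xi')=\chi(\gamma(S+\omega a))[b],\qquad\tilde P_\gamma(\xi',\xi)=\chi(\gamma(S-\omega b))[a].$$
The first is the transition kernel of the chain. The second is a probability distribution on the predecessors of $\xi'$. With $z=\gamma S$ and $\eta=\omega(\omega+1)/2$, define $\pi_\gamma=e^{-U_\gamma}$, where
$$U_\gamma(S,a)=-\langle a,Jz\rangle+\omega\varphi(z)+\omega\varphi(z-\gamma a)-\eta\gamma^2\varphi''(z)[a,a].$$

**Lemma A.1.** *For $0<\gamma\le1$:*

- *(a) $\pi_\gamma(S,a)=e^{-\beta\varphi(\gamma S)}\chi(\gamma S)[a]\,e^{h}$, with $|h|\le C_\omega N\gamma$.*
- *(b) $\pi_\gamma(\xi)P_\gamma(\xi,\xi')=\pi_\gamma(\xi')\tilde P_\gamma(\xi',\xi)\,e^{h'}$, with $|h'|\le C_\omega N\gamma^3$.*
- *(c) If $\operatorname{Gap}(S)\ge0$ and $0<\gamma'\le\gamma$, then $\pi_\gamma(S,a)\le(\gamma/\gamma')^C\pi_{\gamma'}(S,a)$.*

*Proof.* By (A.1), with $x=\chi(z)$,
$$U_\gamma(S,a)=\beta\varphi(z)-\log x[a]+\big\{\omega\kappa(-\gamma a,x)-\eta\gamma^2\langle Ja,\Sigma(x)Ja\rangle\big\}.\tag{A.3}$$
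The term in braces is at most $C_\omega N\gamma$ in absolute value, which gives (a).

For (b), the identity $\langle b,Ja\rangle=-\langle a,Jb\rangle$ gives
$$\log\frac{P_\gamma(\xi,\xi')}{\tilde P_\gamma(\xi',\xi)}=\langle b-a,Jz\rangle-\varphi(z+\omega\gamma a)+\varphi(z-\omega\gamma b).$$
Add $U_\gamma(\xi')-U_\gamma(\xi)$ and use $\langle b,Jb\rangle=0$. The result is
$$\begin{aligned}h'={}&\big[\varphi(z-\omega\gamma b)+\omega\varphi(z+\gamma b)-\eta\gamma^2\varphi''(z+\gamma b)[b,b]\big]\\&-\big[\varphi(z+\omega\gamma a)+\omega\varphi(z-\gamma a)-\eta\gamma^2\varphi''(z)[a,a]\big].\end{aligned}$$
Expand each bracket at $z$. The first-order terms cancel, and the second-order coefficient is $\omega^2/2+\omega/2-\eta=0$. Each bracket is therefore within $C_\omega N\gamma^3$ of $(1+\omega)\varphi(z)$.

For (c), the functions $t\mapsto\varphi(tS)$ and $t\mapsto-\log\chi(tS)[a]$ are convex and nonnegative for $t\ge0$. Any such function $F$ satisfies $tF'(t)\ge F(t)-F(0)\ge-F(0)$. The term in braces in (A.3) is smooth in $(\gamma,x)\in[0,1]\times\mathcal X$. Together with (A.2), this gives $t\,\partial_tU_t(S,a)\ge-C$. Integrate from $\gamma'$ to $\gamma$. ∎

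Write $\pi_k,P_k,\tilde P_k$ for these objects at rate $\gamma_k$, and set
$$\lambda_k=\log(\gamma_k/\gamma_{k+1}),\qquad\varepsilon_k=C_\omega N\gamma_k^3+C\lambda_k .$$
Whenever the count vector of $\xi'$ has nonnegative gap, Lemma A.1 gives
$$\pi_k(\xi)P_k(\xi,\xi')\le e^{\varepsilon_k}\pi_{k+1}(\xi')\tilde P_k(\xi',\xi),\qquad(\pi_kP_k)(\xi')\le e^{\varepsilon_k}\pi_{k+1}(\xi').\tag{A.4}$$

**Lemma A.2.** *Start the chain at a deterministic state with $S_0\in\mathbb R^m$ and $\alpha_0\in\mathcal A\cup\{0\}$. Suppose that every reachable $S_k$ has nonnegative gap. Then*
$$\mathbb E\,e^{\beta[\varphi(\gamma_kS_k)-\varphi(\gamma_0S_0)]}\le(k+1)^m\exp\Big(C_\omega N+\sum_{j<k}\varepsilon_j\Big).$$

*Proof.* Let $\rho_k$ be the law of $\xi_k$, and let $K=\exp(C_\omega N+\beta\varphi(\gamma_0S_0))$. We have $\rho_1(S_0+b,b)=\chi(\gamma_0(S_0+\omega\alpha_0))[b]$. By (A.1) and parts (a) and (c) of Lemma A.1, it follows that $\rho_1\le Ke^{\varepsilon_0}\pi_1$. Induction with (A.4) gives $\rho_k\le Ke^{\sum_{j<k}\varepsilon_j}\pi_k$.

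Sum over the last action and apply (a). After enlarging $C_\omega$,
$$\mathbb P(S_k=S)\le Ke^{\sum_{j<k}\varepsilon_j}e^{-\beta\varphi(\gamma_kS)}.$$
The claim follows because $S_k$ takes at most $(k+1)^m$ values. ∎

**Proof of Theorem 2.** We have $\varphi(\gamma_nS_n)\ge n\gamma_n\operatorname{Gap}(\bar\alpha_n)\ge0$, as well as $\varphi(0)\le m$ and $N\le m$. For a constant rate, $\lambda_k=0$, so part 1 follows from Lemma A.2 and Markov's inequality.

In part 2, $\sum_{j<n}\varepsilon_j=O(\log n)$. Markov's inequality and the Borel–Cantelli lemma give a deterministic $C$ such that, almost surely,
$$\varphi(\gamma_nS_n)\le C\log n\quad\text{for all large }n.\tag{A.5}$$
This proves part 2. ∎

## B Regular games and Dirichlet laws

For a product $\mathcal B=\prod_i\mathcal B_i$ of nonempty action sets, let $\mathcal X_{\mathcal B}^\circ$ be the set of profiles with support exactly $\mathcal B$. Let $V_{\mathcal B}$ be the space of vectors supported on $\bigcup_i\mathcal B_i$ whose blocks each sum to zero.

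Call $u=e_r-e_s$ *elementary* if $r\ne s$ belong to the same player $i$. In that case block $i$ of $Ju$ vanishes, so $\Theta_{tu}$ leaves $x_r$ and $x_s$ unchanged.

**Lemma B.1.** *Almost every zero-sum game is regular. In a regular game:*

- *(a) If $\mathcal X^\circ_{\mathcal B}$ contains an equalizing profile, then for each $x^0\in\mathcal X^\circ_{\mathcal B}$, the map $u\mapsto\Theta_ux^0$ is a diffeomorphism from $V_{\mathcal B}$ onto $\mathcal X^\circ_{\mathcal B}$. It sends Lebesgue measure to a multiple of $\prod_r x_r^{-1}dx$, where the product runs over the support.*
- *(b) There is a unique equilibrium $x^*$. Every action outside its support is strictly suboptimal against it, and $\operatorname{Gap}(x)\ge c\|x-x^*\|$ on $\mathcal X$.*

*Proof.* Let $J_{\mathcal B}$ send $u\in V_{\mathcal B}$ to the restriction of $Ju$ to $\bigcup_i\mathcal B_i$, taken modulo a constant in each block. Its domain and target have equal dimension. If it is invertible, the face contains at most one equalizing profile. If it is singular, the face contains either none or a whole segment of them.

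For each player $i$, add a bonus $f_i(a_i)$ to her payoff in one bilateral game, paid by the opponent in that game. This leaves every $J_{\mathcal B}$ unchanged and shifts the equalizing equations by $f$. When $J_{\mathcal B}$ is singular, those equations are solvable only for a null set of $f$. Fubini's theorem gives the first assertion.

In (a), regularity forces $J_{\mathcal B}$ to be invertible. The log-odds of $\Theta_ux^0$ are then an invertible affine function of $u$. Lebesgue measure in log-odds coordinates is a multiple of $\prod_rx_r^{-1}dx$.

In (b), the equilibrium set is nonempty, finite and convex, hence a singleton. The lower bound holds because $\operatorname{Gap}$ is convex and piecewise linear, with a unique zero on the polytope $\mathcal X$.

Finally, consider the linear program
$$\min\Big\{\sum_it_i:\ x\in\mathcal X,\ (Jx)_r\le t_i\ \text{ for all } i \text{ and } r\in\mathcal A_i\Big\}.$$
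By skew-symmetry, its dual maximizes $-\operatorname{Gap}(x')$ over multipliers $x'\in\mathcal X$. Thus $x^*$ is the unique optimal profile of both programs. The Goldman–Tucker theorem [11] provides an optimal pair in which every inequality has positive slack or a positive multiplier. Hence $x_r^*=0$ implies $(Jx^*)_r<t_i$. ∎

For a smooth function $\Psi$ on $\mathcal X$, write $\partial_u\Psi(x)=\frac d{dt}\Psi(\Theta_{tu}x)\big|_{t=0}$. The following characterization is in the spirit of Stein's method.

**Lemma B.2.** *In a regular game, let $\mu$ be a probability measure on $\mathcal X$ such that*
$$\int x_rx_s\big(\partial_u\Psi+\beta\langle u,Jx\rangle\Psi\big)\,d\mu=0\tag{B.1}$$
*for all smooth $\Psi$ and all elementary $u=e_r-e_s$. Then $\mu$ is a mixture of laws $\operatorname{Dir}(\beta\bar x)$ with $\bar x$ equalizing. If, in addition, $\int f\,d\mu\le0$ for*
$$f(x)=\|x-x^*\|^2-\beta^{-1}\operatorname{tr}\Sigma(x),$$
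*then $\mu=\operatorname{Dir}(\beta x^*)$.*

*Proof.* We use the identity $\kappa(u+u',x)=\kappa(u,x)+\kappa(u',\Theta_ux)$. It shows that $\Psi_t(x)=\Psi(\Theta_{tu}x)e^{-\beta\kappa(tu,x)}$ satisfies
$$\partial_t\Psi_t=\partial_u\Psi_t+\beta\langle u,Jx\rangle\Psi_t .$$
By (B.1), $\int x_rx_s\Psi_t\,d\mu$ does not depend on $t$. This is an equality between finite measures, so it extends to nonnegative Borel functions $\Psi$.

Let $\mu_{\mathcal B}$ be $\mu$ conditioned on an open face of positive mass. For $r,s\in\mathcal B_i$, both the face and the positive function $x_rx_s$ are invariant under $\Theta_{tu}$. We may therefore restrict to the face and cancel this factor, obtaining
$$\int\Psi(\Theta_ux)e^{-\beta\kappa(u,x)}\,d\mu_{\mathcal B}=\int\Psi\,d\mu_{\mathcal B}.\tag{B.2}$$
This holds for multiples of elementary vectors in $V_{\mathcal B}$, and by composition for all $u\in V_{\mathcal B}$.

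Let $\bar x\in\mathcal X^\circ_{\mathcal B}$ be the mean of $\mu_{\mathcal B}$. Take $\Psi=1$ and differentiate at $u=0$. This gives $\langle\bar x,Ju\rangle=0$ for all $u\in V_{\mathcal B}$, so $\bar x$ is equalizing.

By Lemma B.1(a), we can pull $\mu_{\mathcal B}$ back to a measure $\nu$ on $V_{\mathcal B}$ through $x=\Theta_u\bar x$. Equation (B.2) says that the locally finite measure $e^{\beta\kappa(u,\bar x)}\nu(du)$ is translation invariant. Hence $\nu(du)\propto e^{-\beta\kappa(u,\bar x)}du$. Moreover, summing over the support,
$$\sum_r\bar x_r\log(x_r/\bar x_r)=\langle\bar x,Ju\rangle-\kappa(u,\bar x)=-\kappa(u,\bar x).$$
Lemma B.1(a) now identifies $\mu_{\mathcal B}$ as $\operatorname{Dir}(\beta\bar x)$.

Under this law, $\operatorname{Cov}(x)=\Sigma(\bar x)/(\beta+1)$ and $\mathbb E\,\Sigma(x)=\beta\operatorname{Cov}(x)$. Therefore $\int f\,d\mu_{\mathcal B}=\|\bar x-x^*\|^2$, which proves the last assertion. ∎

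## C Mixing

In this appendix, the game is regular and $x^*$ is fully mixed. Let $V=V_{\mathcal A}$, $d=\dim V$ and $L=V\cap\mathbb Z^m$. The case $d=0$ is trivial.

The blocks of $Jx^*$ are constant, and these constants sum to zero. Adding a multiple of $x^*$ to the count vector therefore changes none of $\operatorname{Gap},\varphi,\chi,U_\gamma,P_\gamma,\tilde P_\gamma$.

For $z\in V$, we have $\langle x^*,Jz\rangle=0$. Hence $\operatorname{Gap}(z)\ge0$, with equality only if every block of $Jz$ is constant, that is, only if $z=0$. By homogeneity,
$$c\|z\|\le\varphi(z)\le C(1+\|z\|)\qquad(z\in V).\tag{C.1}$$
Let $g$ be the probability density on $V$ proportional to $e^{-\beta\varphi}$. Since $e^{-\beta\varphi(z)}=\prod_r\chi(z)_r^{\beta x_r^*}$, Lemma B.1(a) shows that the diffeomorphism $\chi:V\to\mathcal X^\circ_{\mathcal A}$ carries $g$ to $\operatorname{Dir}(\beta x^*)$.

Start the chain from any $S_0\in V$ and $\alpha_0\in\mathcal A$. Put $W_k=S_k-kx^*$ and $z_k=\gamma_kW_k$. Each $W_k$ lies in a deterministic coset of $L$ in $V$, and sums over $w$ below run over the appropriate coset.

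**Proposition C.1.** *Consider a sequence of runs. Each has a deterministic initial state, a length $\tau$, rates $\gamma=\gamma_0\ge\dots\ge\gamma_\tau$, and a number $R\ge\max\{\|z_0\|,\log(1/\gamma)\}$. Suppose that, along the sequence,*
$$\tau\gamma^3\to0,\qquad\frac{R^3}{\tau\gamma^2}\to0,\qquad\frac{\gamma_\tau}{\gamma}\to1 .$$
*Then $z_\tau$ converges in law to $g$, and $\chi(z_\tau)$ converges in law to $\operatorname{Dir}(\beta x^*)$.*

Because the sequence is arbitrary, the convergence is uniform over initial states with $\|z_0\|\le R$.

*Proof.* The hypotheses imply that $\gamma\to0$, that $\sum_{k<\tau}\varepsilon_k\to0$, and that $\log(\tau+1)=O(R)$. By Lemma A.2 and (C.1),
$$\mathbb E\,e^{c\|z_k\|}\le e^{CR}\qquad(k\le\tau).\tag{C.2}$$
Let $\rho_k$ be the law of $\xi_k=(W_k,\alpha_k)$, and let $q_k$ be the law of $W_k$.

**Step 1: entropy production.** Define
$$F_k=\mathbb E\log\frac{\rho_k(\xi_k)}{\pi_k(\xi_k)},\qquad D_k=\mathbb E\log\frac{\rho_k(\xi_k)P_k(\xi_k,\xi_{k+1})}{\rho_{k+1}(\xi_{k+1})\tilde P_k(\xi_{k+1},\xi_k)}.$$
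The quantity $D_k\ge0$ is the expected Kullback–Leibler divergence of the conditional law of $\xi_k$ given $\xi_{k+1}$ from $\tilde P_k(\xi_{k+1},\cdot)$. By (A.4),
$$D_k\le F_k-F_{k+1}+\varepsilon_k .$$
The initial state is deterministic, so $F_0=U_\gamma(\xi_0)\le CR$. Also $F_\tau\ge-CR$, because $U_{\gamma_\tau}\ge-C$ and $\xi_\tau$ takes at most $|\mathcal A|(\tau+1)^m$ values. Thus $\sum_{k<\tau}D_k\le CR$.

For $0\le k\le\tau-2$, set
$$\Delta_k=\gamma+\frac{\sqrt{D_k}+\sqrt{D_{k+1}}+\lambda_k}{\gamma},$$
and let $\bar\Delta$ be the average of these numbers. The hypotheses give $R^3\gamma\to0$. By Cauchy–Schwarz,
$$R\bar\Delta\le R\gamma+C\sqrt{\frac{R^3}{\tau\gamma^2}}+\frac{CR}{\tau\gamma}\longrightarrow0.\tag{C.3}$$

**Step 2: a discrete balance equation.** Fix $k\le\tau-2$ and write $x=\chi(\gamma_kw)$. We use $\approx$ for equality up to an error whose $\ell^1$ norm in $w$ is $O(\gamma\Delta_k)$. For bounded $u$, (A.1) gives
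$$\chi(\gamma_k(w+u))[a]=x[a]\big(1+\gamma_k\langle a-x,Ju\rangle\big)+O(\gamma^2).\tag{C.4}$$

First look backward. For $j\in\{k,k+1\}$, Pinsker's inequality yields
$$\rho_j(w,a)\approx\sum_b\mathbb P(W_j=w,\ \alpha_{j+1}=b)\,\chi(\gamma_j(w-\omega b))[a].$$
By (A.2), replacing $\gamma_j$ with $\gamma_k$ costs $O(\lambda_k)$. Also, $\mathbb E[\alpha_{j+1}\mid W_j=w]=x+O(\gamma+\lambda_k)$. Using (C.4) and $\langle x,Jx\rangle=0$, we obtain
$$\rho_j(w,a)\approx q_j(w)\,x[a]\big(1-\omega\gamma_k\langle a,Jx\rangle\big).\tag{C.5}$$

Now look forward. Exactly,
$$\rho_{k+1}(w+a-x^*,a)=\sum_{a'}\rho_k(w,a')\,\chi(\gamma_k(w+\omega a'))[a].$$
Expand by (C.4), and evaluate the first-order term using (C.5). The right side is $\approx q_k(w)x[a](1+\omega\gamma_k\langle a,Jx\rangle)$.

Replace $w$ by $w-a+x^*$. By (C.4) and skew-symmetry, this replaces $x[a]$ by $x[a](1-\gamma_k\langle a,Jx\rangle)+O(\gamma^2)$. Hence
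$$\rho_{k+1}(w,a)\approx q_k(w-a+x^*)\,x[a]\big(1+(\omega-1)\gamma_k\langle a,Jx\rangle\big).$$
Compare this with (C.5) for $j=k+1$, and multiply by $1+\omega\gamma_k\langle a,Jx\rangle$. We get
$$x[a]\,q_{k+1}(w)\approx x[a]\,q_k(w-a+x^*)\big(1+\beta\gamma_k\langle a,Jx\rangle\big).\tag{C.6}$$

Let $u=e_r-e_s$ be elementary for player $i$, and take pure profiles with $a-a'=u$. Multiply (C.6) for $a$ by $x_s$, and (C.6) for $a'$ by $x_r$. The left sides are then equal. Subtract, multiply by $1-\beta\gamma_k\langle a',Jx\rangle$, and rename $w-a+x^*$ as $w$. The renaming changes the common weight by a bounded factor, and the first-order term by $O(\gamma^2)$. Therefore
$$x_rx_s\prod_{l\ne i}x_{a_l}\,\Big[q_k(w+u)-q_k(w)\big(1+\beta\gamma_k\langle u,Jx\rangle\big)\Big]\approx0 .$$
Summing over the other players' actions gives
$$\sum_w|\nu(w)|\le C\gamma\Delta_k,\qquad\nu(w):=x_rx_s\Big[q_k(w+u)-q_k(w)\big(1+\beta\gamma_k\langle u,Jx\rangle\big)\Big].\tag{C.7}$$

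**Step 3: integration by parts.** Inside expectations, write $x=\chi(z_k)$. The weight $x_rx_s$ is invariant under $w\mapsto w+u$. For smooth $\psi$ on $V$, summation by parts therefore gives
$$\sum_w\nu(w)\psi(\gamma_kw)=-\gamma_k\mathbb E\Big[x_rx_s\big(\langle\nabla\psi(z_k),u\rangle+\beta\langle u,Jx\rangle\psi(z_k)\big)\Big]+O(\gamma^2\|\nabla^2\psi\|_\infty).$$
Taking $\psi=\Psi\circ\chi$, with $\Psi$ smooth on $\mathcal X$, we find
$$\Big|\mathbb E\big[x_rx_s(\partial_u\Psi+\beta\langle u,Jx\rangle\Psi)\big]\Big|\le C_\Psi\Delta_k.\tag{C.8}$$

Next take $\psi(z)=\langle u,z\rangle$. By (C.7), the terms with $\|\gamma_kw\|\le C'R$ contribute $O(R\gamma\Delta_k)$. For a large enough constant $C'$, the remaining terms contribute $O(\gamma^2)$. This follows from (C.2), the bound $|\nu(w)|\le q_k(w+u)+2q_k(w)$, and $R\ge\log(1/\gamma)$.

We have $\Sigma(x)=\sum x_rx_s\,uu^\top$, where the sum runs over unordered pairs of actions of the same player. Summing over these pairs yields
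$$\mathbb E\big[\operatorname{tr}\Sigma(x)+\beta\langle\Sigma(x)Jx,z_k\rangle\big]=O(R\Delta_k).\tag{C.9}$$

**Step 4: selecting the equilibrium.** Let $G(z)=\langle\chi(z)-x^*,z\rangle$. This function and its first two derivatives are $O(1+\|z\|)$. Moreover,
$$z_{k+1}=e^{-\lambda_k}\big(z_k+\gamma_k(\alpha_{k+1}-x^*)\big),\qquad\mathbb E[\alpha_{k+1}\mid\xi_k]=x+O(\gamma).$$
By (C.2), $\mathbb E\|z_k\|\le CR$. Taylor's formula, (A.2) and $\Sigma(x)Jx^*=0$ give
$$\begin{aligned}\mathbb E[G(z_{k+1})-G(z_k)]&=\gamma_k\mathbb E\big[\|x-x^*\|^2+\langle\Sigma(x)Jx,z_k\rangle\big]+O\big(R(\gamma^2+\lambda_k)\big)\\&=\gamma_k\,\mathbb Ef(\chi(z_k))+O(R\gamma\Delta_k),\end{aligned}$$
where the second line uses (C.9).

Sum over $k\le\tau-2$ and divide by $\gamma\tau$. The left side is $O(R/(\gamma\tau))=o(1)$. Since $f$ is bounded and $\gamma_k/\gamma\to1$ uniformly, (C.3) shows that the average of $\mathbb Ef(\chi(z_k))$ tends to zero.

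Only a vanishing fraction of the indices have $\Delta_k>\bar\Delta^{1/2}$. We can therefore choose one index $k$ in each run so that
$$\Delta_k\to0,\qquad\limsup\,\mathbb Ef(\chi(z_k))\le0 .$$
The space $\mathcal X$ is compact. By (C.8) and Lemma B.2, every subsequential limit of the law of $\chi(z_k)$ equals $\operatorname{Dir}(\beta x^*)$. Hence $z_k$ converges in law to $g$.

**Step 5: from time $k$ to time $\tau$.** Spread each mass $q_k(w)$ uniformly over the cell of the lattice $\gamma_kL$ based at $\gamma_kw$. Call the resulting density $\hat g$. It converges weakly to $g$.

On a compact set $K\subset V$, the weights $x_rx_s$ are bounded below. So (C.7) gives, for every elementary $u$,
$$\sum_{\gamma_kw\in K}|q_k(w+u)-q_k(w)|\le C_K\gamma .$$
A translation by $h\in V$ moves a cell into a bounded number of cells, each $O(1+\|h\|/\gamma)$ elementary steps away. Applying the last bound on a neighborhood of $K$ gives
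$$\|\hat g(\cdot+h)-\hat g\|_{L^1(K)}\le C_K(\|h\|+\gamma)\qquad(\|h\|\le1).$$
Thus mollifying $\hat g$ at a fixed scale $\delta$ changes it by at most $C_K(\delta+\gamma)$ in $L^1(K)$. By weak convergence, the mollified density converges in $L^1(K)$ to the mollification of $g$. Letting $\delta\to0$ and then enlarging $K$ shows that $\hat g\to g$ in $L^1(V)$.

Let $c_0$ be the covolume of $L$ divided by $\int_Ve^{-\beta\varphi}$. By (C.5), Lemma A.1(a) and the Lipschitz continuity of $\varphi$,
$$\|\rho_k-c_0\gamma^d\pi_k\|_1\to0 .$$
Apply the kernels $P_k,\dots,P_{\tau-1}$ and use (A.4). This shows that $\rho_\tau$ is bounded above by $e^{o(1)}c_0\gamma^d\pi_\tau$ plus a measure of mass $o(1)$. By Riemann approximation, $c_0\gamma^d\pi_\tau$ has total mass tending to $1$, and its image under $(w,a)\mapsto\gamma_\tau w$ converges weakly to $g$. Hence $\|\rho_\tau-c_0\gamma^d\pi_\tau\|_1\to0$, and the proposition follows. ∎

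## D Proofs of Theorems 1 and 3

Let the game be regular, and let $\mathcal B$ be the support of $x^*$. Lemma B.1(b) gives
$$\gamma_n\|S_n-nx^*\|\le C\varphi(\gamma_nS_n).\tag{D.1}$$
It also gives, for every action $r$ outside the support,
$$X_{n+1,r}\le\exp\big(-c\gamma_nn+C\gamma_n\|S_n-nx^*\|+C\big).\tag{D.2}$$

**The restricted run.** The subgame on $\mathcal B$ is regular, and its equilibrium is fully mixed. Fix a time $n_0$ with $\alpha_{n_0}\in\mathcal B$. Since $J_{\mathcal B}$ is invertible, there is $W_0\in V_{\mathcal B}$ such that $JW_0$ and $JS_{n_0}$ agree on each $\mathcal B_i$ up to a constant, and
$$\|W_0\|\le C\|S_{n_0}-n_0x^*\| .$$
The *restricted run* is the chain of Appendix C in this subgame, started from $(W_0,\alpha_{n_0})$ with rates $\gamma_{n_0+k}$.

As long as the original process plays in $\mathcal B$, its mixed strategy conditioned on $\mathcal B$ is the one prescribed by the restricted run. We couple the two so that they agree until the original process first plays outside $\mathcal B$. Before that time,
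$$S_n-nx^*=(S_{n_0}-n_0x^*)+W_{n-n_0}-W_0.\tag{D.3}$$

**Proof of Theorem 1.** By (A.5), (D.1) and (D.2), the conditional probabilities of playing outside $\mathcal B$ are almost surely summable. By Lévy's conditional Borel–Cantelli lemma, $\alpha_n\in\mathcal B$ for all large $n$. In addition, every accumulation point of $(X_n)$ lies in the face spanned by $\mathcal B$.

Set $\tau=\lceil\gamma_n^{-2}\log^4n\rceil$ and $n_0=n-\tau$. Since $p<1/2$, we have $\tau=o(n)$. Almost surely, the event
$$E_n=\{\varphi(\gamma_{n_0}S_{n_0})\le C\log n,\ \alpha_{n_0}\in\mathcal B\}$$
holds for all large $n$.

Condition on any history up to time $n_0$ in $E_n$. By (D.1), $\|S_k-kx^*\|\le C\gamma_n^{-1}\log n+C\tau=o(n)$ for all $k\in[n_0,n]$. By (D.2), the coupling then fails during this window with probability $o(1)$, and $X_{n+1}$ puts mass $o(1)$ outside $\mathcal B$. Proposition C.1 applies to the restricted run with $R=C'\log n$. The optimistic term changes the mixed strategy by only $O(\gamma_n)$. Therefore the conditional law of $X_{n+1}$ converges to $\operatorname{Dir}(\beta x^*)$, uniformly over histories in $E_n$. This proves part 1.

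For part 2, note that $\mathbb P(\alpha_n=a)=\mathbb E\prod_iX_{n,a_i}$. Under the limit law, the factors are independent and have means $x^*_{a_i}$.

For part 3, let $O$ be an open set that meets the face. It has positive mass under $\operatorname{Dir}(\beta x^*)$. Almost surely, the conditional probability of $\{X_{n+1}\in O\}$, given the history up to $n_0$, is thus bounded away from zero for large $n$. Along $n=2^j$, the windows $[n_0,n]$ are eventually disjoint. Lévy's lemma shows that $O$ is visited infinitely often. Taking a countable base of open sets completes the proof. ∎

**Proof of Theorem 3.** Here $\log T=\gamma^{-1/4}$, and all estimates are for large $T$. Set
$$\ell=\log(1/\gamma),\qquad R=\gamma^{-0.3},\qquad\tau=\lceil\gamma^{-2.95}\rceil,\qquad n_0=\lceil\gamma^{-2}\rceil .$$

*The initial phase.* By Lemma A.2 and a union bound, with probability at least $1-T^{-2}$,
$$\varphi(\gamma S_n)\le C\gamma^{-1/4}\qquad\text{for all }n\le n_0.\tag{D.4}$$
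By (D.1) and (D.2), the probability that (D.4) holds and $\alpha_{n_0}\notin\mathcal B$ is at most $e^{-c/\gamma}$. Outside these two exceptional events, start the restricted run at $n_0$. Let $\phi_k$ be the subgame's function $\varphi$ evaluated at $\gamma W_k$. Then $0\le\phi_0\le C\gamma^{-1/4}$.

*One window.* Consider the restricted run from any state with $\phi_0\le R$. For $k\le\tau$, Lemma A.2 gives $\mathbb Ee^{\beta(\phi_k-\phi_0)}\le e^{C\ell}$. By Jensen's inequality,
$$\mathbb E\,e^{2(\phi_k-\phi_0)/\ell}\le C.\tag{D.5}$$
By (C.1), Proposition C.1 applies with $CR$ in place of $R$. It gives $\mathbb P(\phi_\tau>\ell)=o(1)$, uniformly over these states. Splitting on this event and using Cauchy–Schwarz,
$$\mathbb E\,e^{\phi_\tau/\ell}\le e+\tfrac12e^{\phi_0/\ell}.\tag{D.6}$$

*All windows.* Return to the restricted run started at $n_0$. Let $\sigma$ be the first $k$ with $\phi_k>R$, and put
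$$M_j=\mathbb E\big[e^{\phi_{j\tau}/\ell}\mathbf 1\{\sigma>j\tau\}\big].$$
The Markov property and (D.6) give $M_{j+1}\le e+M_j/2$. Hence $M_j\le Ce^{\phi_0/\ell}$ for all $j$. For $j\tau<k\le(j+1)\tau$, (D.5) and Markov's inequality give $\mathbb P(\sigma=k)\le Ce^{-R/\ell}M_j$. Since $R/\ell$ is of larger order than $\gamma^{-1/4}$,
$$\mathbb P(\sigma\le T)\le CT\,e^{(\phi_0-R)/\ell}\le T^{-2}.$$

*Conclusion.* Before time $\sigma$, and while the coupling holds, (C.1) and (D.3) give $\gamma\|S_n-nx^*\|\le CR$. By (D.2), the coupling then fails with probability at most $e^{-c/\gamma}$ per step. The total probability of all exceptional events is at most
$$2T^{-2}+(T+1)e^{-c/\gamma}\le1/T .$$
Outside them, (D.4) and the Lipschitz continuity of $\operatorname{Gap}$ give, for every $n\le T$,
$$n\operatorname{Gap}(\bar\alpha_n)\le CR/\gamma\le\gamma^{-3/2}=(\log T)^6 .$$

Finally, at time $T-1-\tau\ge n_0$, the restricted run satisfies $\phi\le R$ with probability $1-o(1)$. Apply Proposition C.1 to its next $\tau$ steps. The coupling and (D.2) then show that $X_T$ converges in law to $\operatorname{Dir}(\beta x^*)$. ∎
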